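# The ZZ feature map has a sharp bandwidth threshold: classical estimation at $k^{-1/2}$ and constant-depth hardness above it

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Shrinking the bandwidth of the ZZ feature map makes its kernel resemble a Gaussian, and this is widely read as evidence that bandwidth tuning removes quantum advantage. The expansions behind that reading hold the number of qubits $k$ fixed, so they do not say how small the bandwidth must be. We determine the exponent for the unshifted phase convention, or equivalently for the Qiskit convention with data centred at $\pi$. At bandwidth $O(k^{-1/2})$, the kernel can be estimated classically in polynomial time, on every entanglement graph and at every fixed depth. At bandwidth $k^{-\alpha}$, for any fixed $\alpha<1/2$, a constant number of identical layers reproduces the kernel of any constant-depth circuit with unbounded fan-out. Both statements are unconditional. Under the decisional Diffie–Hellman assumption, the second makes the kernel classically hard to estimate and yields a learning separation. Hardness persists even on inputs where the kernel is uniformly close to a Gaussian. The main construction builds a clock and a programmable pulse sequence out of the entanglement graph, although every gate angle tends to zero and every layer is the same.

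## I. INTRODUCTION

A quantum kernel method can outperform every efficient classical learner only if its kernel is hard to estimate classically. Havlíček et al. (2019) introduced the ZZ feature map with this requirement in mind and conjectured that additive-error estimation is hard for two-layer circuits of its type. Rigorous separations have since been obtained with other, purpose-built encodings (Liu, Arunachalam, & Temme, 2021; Jäger & Krems, 2023).

Hardness is not sufficient, because kernel values may concentrate as the number of qubits $k$ grows (Thanasilp et al., 2024). The usual remedy multiplies the data by a small bandwidth $s$ (Shaydulin & Wild, 2022). For a product encoding and $s\propto k^{-\alpha}$, Canatar et al. (2023) find that generalisation requires $\alpha\ge1/2$. Slattery et al. (2023) and Flórez-Ablan, Roth, and Schnabel (2025) give evidence that tuned kernels are close to classical ones.

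Tekeli (2026) explains this closeness for the ZZ map by computing the leading term in $s$. For one layer, the metric is $I+\pi^2Q$ under the shifted convention, with $Q$ the signless Laplacian of the entanglement graph. Under the unshifted convention it is $I$ on every graph. That work locates a boundary of the classical regime empirically at six qubits and leaves its dependence on $k$ open. It also reports that nothing useful is computed beyond the boundary on its data. We study the computational form of these questions: at what bandwidth does the circuit become removable, whatever the graph and the data?

Existing algorithms rely on restrictions other than the bandwidth. One layer can be handled by sampling (Havlíček et al., 2019). Graphs of bounded degree at fixed depth are covered by Coudron et al. (2026). Egginger et al. (2026) treat full entanglement, where the pair term is a function of one collective variable. These results do not cover arbitrary graphs at arbitrary fixed depth.

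The closest precedent for our hardness construction is due to Yin (2025), who obtains strong gates from weak all-to-all interactions by amplifying a signal in a collective spin and then reversing the amplification. That protocol uses freely programmable time-dependent controls, and its rigorous error bound uses many-body interactions. A feature map offers only two-body terms and repeats one layer, and at small bandwidth even its single-qubit angles vanish.

The paper makes three contributions.

1. **A classical algorithm up to the threshold.** For $s=O(k^{-1/2})$ and fixed depth, the kernel can be estimated to error $\varepsilon$ in time $\mathrm{poly}(k,1/\varepsilon)$ on every graph (Proposition 1).

2. **Universality above it.** For each $\alpha<1/2$, constant-depth ZZ kernels at bandwidth $k^{-\alpha}$ reproduce all constant-depth fan-out kernels after an affine change of input (Proposition 2).

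3. **A sharp boundary.** Under a standard cryptographic assumption, the critical exponent is exactly $1/2$ (Theorem 1). Above the boundary there is a learning separation, and a Gaussian surrogate can exist without being efficiently computable (Corollaries 1 and 2).

Section II sets up the model and gives the two propositions. Section III derives the threshold and its consequences, and Sections IV–VI interpret them. Appendix A contains the main construction.

## II. METHODS

### A. Setup and notation

Let $G=(V,E)$ be a simple graph on $k$ vertices. For $\mathbf y\in\mathbb R^k$ put

$$\mathcal H_Z=\sum_{i\in V}y_iZ_i+\sum_{\{i,j\}\in E}y_iy_jZ_iZ_j,\qquad D(\mathbf y)=e^{-i\mathcal H_Z}. \tag{1}$$

With $H$ the Hadamard gate, the $L$-layer state and the kernel are

$$|\phi(\mathbf y)\rangle=[D(\mathbf y)H^{\otimes k}]^L|0\rangle^{\otimes k},\qquad K(\mathbf x,\mathbf x')=|\langle\phi(s\mathbf x)|\phi(s\mathbf x')\rangle|^2,\qquad \mathbf x,\mathbf x'\in[-1,1]^k.$$

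This is the unshifted, or IQP, convention. The Qiskit convention has pair phase $(\pi-y_i)(\pi-y_j)$, and its diagonal gate at $\pi\mathbf 1+\mathbf y$ equals $(-1)^kD(\mathbf y)$. All our results therefore hold for that convention when the data are contracted towards the centre of the original domain $(0,2\pi]^k$.

Let $\mathcal H_X$ be (1) with $X$ in place of $Z$. Up to a final layer of Hadamards, the circuit starts from $|+\rangle^{\otimes k}$ and alternates *Z-steps* $e^{-i\mathcal H_Z}$ with *X-steps* $e^{-i\mathcal H_X}$. A Z-step followed by an X-step is a *period*.

Both directions use an estimate in the style of the counting method of Pickl (2011). For a product state $\xi=\bigotimes_j\xi_j$ and a unit vector $\psi$, write

$$\Pi_j=1-|\xi_j\rangle\langle\xi_j|,\qquad \zeta_j=\langle\xi_j|Z|\xi_j\rangle,\qquad \nu_\xi(\psi)=1+\Big(\sum_j\|\Pi_j\psi\|^2\Big)^{1/2}.$$

We write $\nu_+$ when every $\xi_j=|+\rangle$. Rotations about $X$ preserve $\nu_+$. Vector norms are Euclidean, and $\|J\|_{\rm F}$ is the Frobenius norm.

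**Lemma 1 (Growth of fluctuations).** *(i) For real $c_j$,*

$$\Big\|\sum_jc_j(Z_j-\zeta_j)\psi\Big\|\le4\|c\|\,\nu_\xi(\psi).$$

*(ii) Let $\mathcal H=\sum_jh_jZ_j+\frac12\sum_{i,j}J_{ij}Z_iZ_j$, with $J$ real symmetric and zero on the diagonal. For real $f_j$, let $\xi'=\bigotimes_je^{-if_jZ}\xi_j$. Then*

$$\nu_{\xi'}(e^{-i\mathcal H}\psi)\le(1+4\|J\|_{\rm F})\,\nu_\xi(\psi)+\|h+J\zeta-f\|.$$

*Proof.* We have $Z_j-\zeta_j=S_j+S_j^\dagger-2\zeta_j\Pi_j$, where $S_j$ is $|\xi_j\rangle\langle\xi_j^\perp|$ times a scalar of modulus at most one. Put $S=\sum c_jS_j$. Cauchy–Schwarz bounds both $\|S\psi\|$ and $\|\sum c_j\zeta_j\Pi_j\psi\|$ by $\|c\|(\nu_\xi-1)$. Since $[S,S^\dagger]\le\|c\|^2$, also $\|S^\dagger\psi\|\le\|c\|\nu_\xi$. This gives (i).

For (ii), let $\hat h_j=h_j+\sum_iJ_{ij}Z_i$. Terms of $\mathcal H$ that do not involve $j$ commute with the projector $\Pi_j'$ belonging to $\xi'$. Hence

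$$\|\Pi_j'e^{-i\mathcal H}\psi\|=\|\Pi_je^{-i(\hat h_j-f_j)Z_j}\psi\|\le\|\Pi_j\psi\|+\|(\hat h_j-f_j)\psi\|.$$

Apply (i) to each row of $J$, and then Minkowski's inequality over $j$. ∎

### B. Classical estimation at small bandwidth

**Proposition 1 (Classical estimation).** *Fix $L$ and $c$. Given any $G$ and any $\mathbf y,\mathbf y'$ of norm at most $c$, a randomised classical algorithm estimates $\langle\phi(\mathbf y')|\phi(\mathbf y)\rangle$ to error $\varepsilon$, with probability at least $2/3$, in time $\mathrm{poly}(k,1/\varepsilon)$.*

*Proof.* The overlap is the expectation in $|+\rangle^{\otimes k}$ of a product of $2L$ steps or inverse steps. Work in the $X$ basis, where X-steps are diagonal and $Z_i$ flips one bit. A vector has *level* $q$ if it is supported on strings with at most $q$ minus signs.

Put $v_i=\max(|y_i|,|y_i'|)$, $\rho=1+2c$ and $\mathcal V=\sum v_iZ_i$. Each $\mathcal H_Z$ is dominated entrywise in absolute value by $\mathcal V+\mathcal V^2$. This operator raises the level by at most two, and by Lemma 1(i) it has norm $O(\rho^2(q+2))$ at level $q$. Therefore, for a unit vector $\psi$ of level $q$ and an absolute constant $C$,

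$$\frac{\|\mathcal H_Z^{\,j}\psi\|}{j!}\le(C\rho^2)^j\binom{q+j}{j}\le2^q(2C\rho^2)^j.$$

Split each Z-step into $\lceil16C\rho^2\rceil$ equal substeps. Their total number $S$ is a constant. At level $q$, truncating the Taylor series of a substep after order $q$ has error at most $4^{-q}$ and gives a vector of level $3q$. Truncate successive substeps at orders $q_0,3q_0,9q_0,\dots$, with $q_0=O(\log(2/\varepsilon))$ large enough. The total error is then at most $\varepsilon/2$, and the sum of the orders is $q_*=O(\log(2/\varepsilon))$.

Expand the truncated product. A *pattern* specifies the Taylor orders $j_1,\dots,j_S$ and, for each factor $\mathcal H_Z$, a choice of its linear or quadratic part. There are at most $(q_*+1)^S2^{q_*}$ patterns. A pattern with an odd number of vertex indices contributes zero. One with $2a$ indices, where $a\le j:=\sum j_l$, contributes

$$\frac1{j_1!\cdots j_S!}\sum_{\mathbf i\in V^{2a}}\omega(\mathbf i)\,v_{i_1}\cdots v_{i_{2a}}.$$

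Here $|\omega|\le1$, and $\omega(\mathbf i)$ is computed in polynomial time by following one basis string through the circuit. It vanishes unless every vertex occurs an even number of times.

Draw a uniform pairing of the $2a$ positions, and give each pair an independent vertex $i$ with probability $v_i^2/\|v\|^2$. If vertex $i$ occurs an even number $n_i$ of times in $\mathbf i$ for every $i$, then $\mathbf i$ has probability

$$\frac{\prod_i(n_i-1)!!}{(2a-1)!!\,\|v\|^{2a}}\;v_{i_1}\cdots v_{i_{2a}}.$$

Dividing the summand by this probability gives an unbiased estimator of modulus at most

$$\frac{(2\rho^2)^j\,j!}{j_1!\cdots j_S!}\le(2S\rho^2)^{q_*}=\mathrm{poly}(1/\varepsilon).$$

Polynomially many samples per pattern suffice, by Hoeffding's inequality. ∎

**Remark 1 (The Gaussian surrogate is not enough).** Take the complete graph, $L=1$ and $s=c/\sqrt k$. With $\Xi$ standard normal, the central limit theorem gives

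$$K(\mathbf 1,\mathbf 0)\to\big|\mathbb E\,e^{i(c\Xi+c^2\Xi^2/2)}\big|^2=(1+c^4)^{-1/2}e^{-c^2/(1+c^4)}.$$

The isotropic surrogate gives $e^{-c^2}$. Proposition 1 thus covers bandwidths at which entanglement changes the kernel by a constant amount.

### C. Simulation at larger bandwidth

A *fan-out feature map* is a state $|\psi(\mathbf u)\rangle$ prepared from $|0\cdots0\rangle$ by layers of gates on disjoint qubits. The allowed gates are single-qubit unitaries, fan-out gates (a CNOT with any number of targets), and data gates $e^{-iu_rZ}$ with $u_r\in[-\pi,\pi]$. Its *size* is the number of qubits plus the number of gates.

**Proposition 2 (Universality).** *Fix $0\le\alpha<1/2$ and $d$. There is a depth $L=O(d^2(1-2\alpha)^{-3})$ with the following property. From a fan-out feature map of depth $d$ and size $n$, one can compute in time $\mathrm{poly}(n,1/\varepsilon)$ a graph $G$ on $k$ vertices and an affine map $\mathbf u\mapsto\mathbf x(\mathbf u)\in[-1,1]^k$ such that, at bandwidth $s=k^{-\alpha}$,*

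$$\Big|K(\mathbf x(\mathbf u),\mathbf x(\mathbf u'))-|\langle\psi(\mathbf u)|\psi(\mathbf u')\rangle|^2\Big|\le\varepsilon\qquad\text{for all }\mathbf u,\mathbf u'.$$

Appendix A gives the proof. The graph has three parts.

- A *processor* holds the logical qubits and chains of collective spins. Under a suitable pulse sequence, the chains amplify weak couplings into full gates.
- A *clock* is an unstable pair of collective spins. Its displacement grows geometrically and so records the layer number.
- *Filters* are independent sets whose spins are rotated by the clock at different rates. Their total magnetisation is a Fourier series in the clock reading, and it delivers the pulses during the X-steps.

The clock is far noisier than the processor can tolerate. We therefore choose each Fourier series to be flat over the whole uncertainty interval of every reading.

## III. RESULTS

### A. The boundary of the classical regime

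An instance of the decisional Diffie–Hellman problem (DDH) consists of primes $\mathfrak p,\mathfrak q$, an element $v_0\in\mathbb Z_{\mathfrak p}^*$ of order $\mathfrak q$, and elements $v_e=v_0^{a_e}$ for $e=1,2,3$. The question is whether $a_3\equiv a_1a_2\pmod{\mathfrak q}$. The DDH assumption says that, for a suitable family of groups, no classical polynomial-time algorithm distinguishes random yes-instances from random no-instances with non-negligible advantage.

**Theorem 1 (Sharp threshold).** *Consider estimating $K(\mathbf x,\mathbf x')$ at bandwidth $s=k^{-\alpha}$, given $G$, $\mathbf x$ and $\mathbf x'$.*

*(a) If $\alpha\ge1/2$, then for every fixed $L$ this can be done classically to error $\varepsilon$ in randomised time $\mathrm{poly}(k,1/\varepsilon)$.*

*(b) If $0\le\alpha<1/2$, there is a constant $L$ for which a classical polynomial-time estimator with error $1/3$ would solve every DDH instance in randomised polynomial time.*

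For (b) we use two published facts. Uniform polynomial-size threshold circuits of constant depth perform iterated addition, iterated multiplication and division of integers (Hesse, Allender, & Barrington, 2002). Such circuits can be evaluated exactly by uniform polynomial-size fan-out circuits of constant depth (Takahashi & Tani, 2016). The next lemma adapts parallel phase estimation (Kitaev, 1995; Cleve & Watrous, 2000; Høyer & Špalek, 2005).

**Lemma 2 (A hard shallow kernel).** *For each $\mathfrak p,\mathfrak q$ one can efficiently construct a fan-out feature map of constant depth, with an efficient encoding of instances as data $\mathbf u$. Up to a phase, $|\psi(\mathbf u)\rangle$ is within $O(\mathfrak q^{-c})$ of $|0\cdots0\rangle|b\rangle$, where $b$ is the answer and $c>0$ is an absolute constant.*

*Proof.* Let $\mu$ be the bit length of $\mathfrak p$, and put $a_0=1$. The data are the bits of $v_e^{2^i}\bmod\mathfrak p$, for $0\le e\le3$ and $0\le i\le\mu$. Each is loaded by $He^{-iuZ}H$ with $u\in\{0,\pi/2\}$.

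Give each pair $(e,i)$ a set of $2\mu$ control qubits in $|+\rangle$. Compute the product modulo $\mathfrak p$ that contains one factor $v_e^{2^i}$ for each control equal to one, and erase the workspace. This is controlled multiplication applied to $|1\rangle$, which is a uniform superposition of common eigenvectors indexed by $r\in\mathbb Z_{\mathfrak q}$. Given $r$, the controls are independent, with relative phases $e^{2\pi\mathrm i\,2^i\vartheta_e}$, where $\vartheta_e=ra_e/\mathfrak q$.

Measure half of each set in the $X$ basis and half in the $Y$ basis. Fix $e$. A table lookup on the two counts gives $\hat\vartheta_i\equiv2^i\vartheta_e+\epsilon_i\pmod1$, with all $|\epsilon_i|\le1/8$ except with probability $O(\mu)e^{-\Omega(\mu)}$. The representative of $\hat\vartheta_{i+1}-2\hat\vartheta_i$ in $(-\frac12,\frac12)$ is then $\delta_i=\epsilon_{i+1}-2\epsilon_i$. Consequently

$$\hat\vartheta_0+\sum_{i<\mu}2^{-i-1}\delta_i\equiv\vartheta_e+2^{-\mu}\epsilon_\mu\pmod1,$$

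which determines $r_e=ra_e\bmod\mathfrak q$. For $r\ne0$, the answer is yes exactly when $r_1r_2\equiv r_0r_3$.

All of this arithmetic has constant depth. Defer the measurements, copy the answer, and reverse the computation, including the loading of the data. ∎

*Proof of Theorem 1.* In (a), $\|s\mathbf x\|\le1$, so Proposition 1 applies. For (b), instances with bounded $\mathfrak q$ can be solved directly. Otherwise apply Proposition 2 to Lemma 2 with $\varepsilon=1/20$. The kernel between the given instance and a known yes-instance is within $1/10$ of the answer bit. ∎

### B. A learning separation above the boundary

**Corollary 1 (Learning).** *Assume DDH and fix $0\le\alpha<1/2$. There is a family of balanced classification problems that a constant-depth ZZ kernel at bandwidth $k^{-\alpha}$ solves in quantum polynomial time. No classical polynomial-time learner with an efficiently evaluable hypothesis beats guessing on them by a non-negligible amount.*

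*Proof.* Fix the group and generator, draw a uniform label, and encode a random instance with that answer as above. The kernel is at least $9/10$ on pairs with equal labels and at most $1/10$ on other pairs. Comparison with one labelled point therefore classifies every input.

For the classical bound we follow Kearns and Valiant (1994). Labelled examples can be generated classically by choosing the exponents. A learner trained on them and applied to a challenge instance would be a DDH distinguisher. ∎

### C. A Gaussian surrogate can be hard to find

**Corollary 2 (Hidden metric).** *Fix $0\le\alpha<1/2$. From $r$ DDH instances in a group of order $\mathfrak q$, with answers $b_1,\dots,b_r$, one can efficiently construct a constant-depth ZZ kernel at bandwidth $k^{-\alpha}$ and an affine encoding of $[-1,1]^r$ such that, uniformly,*

$$K(\mathbf x(\mathbf u),\mathbf x(\mathbf u'))=e^{-(\mathbf u-\mathbf u')^\top M(\mathbf u-\mathbf u')}+O(\varepsilon+r\mathfrak q^{-c}),\qquad M=\mathrm{diag}(1+b_i).$$

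*Recovering $M$ from the graph and the encoding is therefore as hard as DDH.*

*Proof.* Hard-wire the instances and compute their answers by Lemma 2. For each $i$, take $J$ qubits in $|+\rangle$. Take $J$ more that are in $|+\rangle$ if $b_i=1$ and in $|0\rangle$ otherwise. Apply $e^{-iu_iZ/\sqrt J}$ to all of them. Up to the error of Lemma 2, the kernel is

$$\prod_i\cos^{2J(1+b_i)}\big((u_i-u_i')/\sqrt J\big).$$

This is within $O(r/J)$ of the stated Gaussian. Take $J=\lceil r/\varepsilon\rceil$ and apply Proposition 2. ∎

## IV. DISCUSSION

### A. The statistical and computational exponents coincide

Canatar et al. (2023) obtained the exponent $1/2$ from the spectrum of an unentangled kernel. Theorem 1 reaches the same exponent from complexity. Their scaling guarantees a classical estimator for every graph and fixed depth, and under DDH no slower power law does.

### B. The leading-order metric does not determine the complexity

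Under the unshifted convention, the graph does not enter the metric at the origin, because pair phases are of second order in $s$. A vertex may have nearly $k$ neighbours, however, so the relevant parameter is $s^2k$. Once this is any positive power of $k$, suitable graphs carry out arbitrary shallow computations. Corollary 2 adds that even a uniformly accurate Gaussian form does not imply that the kernel can be computed classically from the circuit description.

## V. LIMITATIONS

**The constants are large.** The hard depth is independent of $k$ but far above two, so the two-layer conjecture is not addressed. The polynomial exponents in both propositions are impractical.

**The hard instances are engineered.** They need a designed graph, and most input coordinates are constants. We claim no advantage on natural data.

**The centre of the expansion matters.** The Qiskit convention with data contracted towards zero has pair phases near $\pi^2$. That is the setting of the signless Laplacian metric, and our results do not cover it.

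**Hardness is conditional, and a narrow window remains.** Theorem 1(b) gives hardness only if DDH is hard. We do not classify bandwidths for which $s^2k$ diverges more slowly than every power of $k$.

## VI. CONCLUSIONS

Under the DDH assumption, the classical regime of the unshifted, constant-depth ZZ kernel ends at bandwidth exponent $1/2$. At or below $k^{-1/2}$, the circuit can always be replaced by a classical estimator. At any polynomially larger bandwidth, the encoding retains the power of constant-depth circuits with fan-out. A general argument for removing the circuit there must use properties of the graph or of the data.

## APPENDIX A. PROOF OF PROPOSITION 2

We analyse an ideal process with externally supplied pulses, and then show that the feature map follows it. Step 5 uses Hadamard-matrix refocusing (Leung et al., 2000), a geometric phase gate (Sørensen & Mølmer, 2000), and amplification followed by reversal (Yin, 2025). Yin also suppresses errors with a response that is flat at selected points, an idea related to Step 7.

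**Step 1 (Ising form).** Move each data gate to its own ancilla, using a CNOT before and after it. Prepend Hadamards so that the initial state is $|+\cdots+\rangle$. Write fan-out gates using Hadamards and controlled-$Z$ gates, and write single-qubit gates in Euler angles.

Add a qubit $0$ in $|+\rangle$, and replace every rotation $e^{-i\gamma Z_i}$ by $e^{-i\gamma Z_0Z_i}$. The output becomes $(|0\rangle|\psi\rangle+|1\rangle X\cdots X|\psi\rangle)/\sqrt2$, which has the same kernel. The circuit now has $d'=O(d)$ *rounds*. Each consists of gates $e^{-i\gamma Z_iZ_j}$ followed by $X$ rotations.

Let $\Gamma$ be a large multiple of $2\pi$. Put $w_i=1+u_r/\Gamma$ if qubit $i$ carries a data gate with variable $u_r$, and $w_i=1$ otherwise. Give data gates the weight $\gamma=\Gamma$, and take all other angles $\gamma$ in $[2\pi,4\pi)$. Replace each two-qubit gate by

$$e^{-i\gamma w_iw_jZ_iZ_j}. \tag{A1}$$

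The data gates are unchanged, and every other gate changes by $O(1/\Gamma)$. The resulting state $\chi(\mathbf u)$ has the target kernel up to $O(n/\Gamma)$.

**Step 2 (Parameters).** Let $m\ge2$ be the least even integer with $m\ge\alpha(2m+36)$. Let $p$ be the least power of two exceeding $d'(2m+1)+1$. Put

$$T=4(2m+1)d'p,\qquad t_0=(2T+2)(m+12)-4,\qquad \ell=t_0+T,\qquad L=2\ell.$$

These are even constants, and $L=O(d^2m^3)$. For a large even integer $g$, put

$$\Lambda=g^{2T+2},\qquad R=\Lambda^m,\qquad \lambda=2p\Lambda,\qquad \tau=(p\Lambda^2\lambda^m)^{-1}.$$

Note that $g^{t_0+4}=R\Lambda^{12}$.

Constants in $O(\cdot)$ depend only on $m$ and $d$, and $\tilde O(\cdot)$ also hides fixed powers of $n\Gamma$. A quantity is *small* if it is $\tilde O(g^{-c})$ for a fixed $c>0$. We take $g$ to be of the order of a sufficiently large fixed power of $n\Gamma$.

We use the following fact repeatedly. If an observable $\mathcal E$ is small in a state $\psi$, except with small probability, then $\|(e^{-i\mathcal E}-1)\psi\|$ is small.

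**Step 3 (The graph).** To *join* two disjoint vertex sets is to add all edges between them. A *register* of size $N$ and norm $\rho$ consists of four equal blocks $C_1,\dots,C_4$. With $\sigma=\rho/\sqrt N$, it has $y_j=\sigma$ on $C_1\cup C_2$ and $y_j=-\sigma$ on $C_3\cup C_4$. Its three *ports* are $C_1\cup C_3$, $C_1\cup C_4$ and $C_2\cup C_4$. The values $y_j$ sum to zero on each port.

- *Processor.* Each qubit $i$ of Step 1 is a logical vertex with $y_i=\tau w_i$, and is itself a port. Each gate (A1) has its own path of joined sets $i,a_{-m},\dots,a_m,j$, where the $a_r$ are registers of size $N=R^2\Lambda^8$. The norm of $a_r$ is $\Lambda^{-1}$ for odd $r$ and $\Lambda^2$ for even $r\ne0$. The norm of $a_0$ is $\eta\Lambda^2$, where $\eta=\sqrt{\gamma/2}$.
- *Clock.* Two joined registers $A,B$ have size $N_0=R^2\Lambda^{26}$ and norms $\rho_A=g^3/2$ and $\rho_B=g^{-2}$.
- *Filters.* Every port is joined to its own set of new vertices, called its filter. Filters of clock ports are *static*. Each filter of a processor port is also joined to all of $A$. It has a *mirror*, which has the opposite values $y_j$ and is joined only to $A$. These filters and their mirrors are *timed*.

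Step 7 chooses the values on each filter $F$, independently of $\mathbf u$, so that

$$\|\mathbf y_F\|=O(\Lambda^{-3}). \tag{A2}$$

Conjugate the circuit by $X_j$ at every vertex with $y_j<0$. This fixes the initial state, the X-steps and the kernel. Define

$$\mathsf Z_S=\sum_{j\in S}|y_j|Z_j,\qquad \mathsf X_S=\sum_{j\in S}y_jX_j.$$

Then $\mathcal H_Z$ is the sum of $\mathsf Z_S$ over all logical vertices, registers and filters, plus $\mathsf Z_S\mathsf Z_{S'}$ over all joins. The same holds for $\mathcal H_X$ with $\mathsf X$.

**Step 4 (The ideal process).** The ideal Z-step is the true one with a single change. In the join between a port $S$ of a register $a$ and its filter, $\mathsf Z_S$ is replaced by $\frac12\mathsf Z_a$.

The ideal X-step of period $t$ does nothing to the filters. It applies $e^{-i\beta_{a,t}X}$ to each vertex of $a$, for every register or logical vertex $a$. The angles lie in $[0,\pi)$ and are multiples of $\pi/4$ on registers. On $A$ and $B$ they always equal $\pi/4$.

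The $Z$ values of filter vertices are conserved in this process. Condition on them, and let $z_F$ be the value of $\mathsf Z_F$. Call $z=(z_F)_F$ *good* if every $|z_F|\le g^{-2}$. By (A2) and Chebyshev's inequality, $z$ is good except with small probability.

Given $z$, the clock and the processor evolve separately, with an overall phase $e^{-i\sum_Fz_F}$ per period. Their dependence on $z$ is confined to linear terms $h_a\mathsf Z_a$, and $h_a=1+O(1/g)$ for good $z$. We regard the $z_F$ as real parameters.

**Step 5 (The processor).** Call $e^{-i\pi X/2}$ a *flip*. In each of the first $t_0$ periods, flip the registers of even index. As $t_0$ is even, this cancels all processor joins and the linear terms of those registers. The remaining linear terms have coefficient norm $\tilde O(\Lambda^{-1})$. The processor is therefore within a small distance of $|+\cdots+\rangle$ after this waiting stage.

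Group the remaining periods into *cycles* of length $p$. Give the logical vertices one colour, and colour the registers by round and index. In a cycle, flips can multiply $\mathsf Z_a$ in the successive Z-steps by any sequence of signs depending on the colour of $a$. Rotations needed at the start of a cycle are merged into the preceding X-step.

Assign distinct nonconstant Walsh sequences to the colours, except that two chosen colours receive equal or opposite sequences. All linear terms and all other joins cancel. The cycle implements exactly $\exp(\pm ip\sum\mathsf Z_a\mathsf Z_b)$, where the sum is over joins between the two chosen colours, independently of $z$. Rotations by $\pm\pi/4$ at the ends of the cycle can replace $Z$ by $Y$ on a register.

We describe one gate; all gates of a round run in parallel. Put $Q_r=N^{-1/2}\sum_{v\in a_r}Z_v$, and define $P_r$ likewise with $Y$. Write $Q_0'=\eta Q_0$ and $Q_r'=Q_r$ for $r>0$. In $2m+1$ cycles we can apply

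$$U^\dagger e^{\pm iw_jZ_j\lambda^{-m}Q_m}U,\qquad U=U_m\cdots U_1,\qquad U_r=e^{ip\Lambda Q'_{r-1}P_r}. \tag{A3}$$

Call a processor state $\varphi$ *resting* if all registers of nonzero index are in $|+\cdots+\rangle$ and $\nu_+(\varphi)=\tilde O(1)$. Measure $U\varphi$ in the $Z$ basis. Given $Q_0,\dots,Q_{r-1}$, the variable $Q_r$ has mean $\sqrt N\sin(\lambda Q'_{r-1}/\sqrt N)$ and variance at most one.

Except with small probability, $|Q_0|\le g$ (by Lemma 1(i)) and each $Q_r$ is within $g$ of its conditional mean. On this event, $|Q_r|=\tilde O(g\lambda^r)$ and

$$|Q_r-\lambda Q'_{r-1}|\le g+\tilde O(g^3\lambda^{3r}/N).$$

Dividing by $\lambda^r$ and summing gives

$$|\lambda^{-m}Q_m-\eta Q_0|=\tilde O(g\Lambda^{-1}+g^3\Lambda^{-8}).$$

So, with small error, the middle factor of (A3) can be replaced by $e^{\pm ibQ_0}$, where $b=\eta w_jZ_j$. This operator commutes with $U$, and hence (A3) acts as $e^{\pm ibQ_0}$.

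The other half of the path, with $P_0$ in place of $Q_0$, similarly gives $e^{\pm ib'P_0}$ with $b'=\eta w_iZ_i$. By Lemma 1(ii), a bounded number of these operations keeps a state resting. The commutator expansion on each of the $N$ spins of $a_0$ gives

$$e^{ib'P_0}e^{ibQ_0}e^{-ib'P_0}e^{-ibQ_0}|+\rangle^{\otimes N}=e^{-2ibb'}|+\rangle^{\otimes N}+\tilde O(N^{-1/2}).$$

Since $2\eta^2=\gamma$, this is the gate (A1). The logical $X$ rotations are applied directly. The whole circuit takes $T$ periods.

Define the *reference process* to be the ideal process with the state replaced by the approximations just found. The replacements occur after the waiting stage, after each middle cycle of (A3), and after each round. There are $O(1)$ of them, each small in norm. The processor then ends in exactly $\chi(\mathbf u)\otimes|+\cdots+\rangle$.

At the start of a cycle, its reference state does not depend on $z$, and it arises from a resting state by at most $m$ amplifying cycles. Each has $\|J\|_{\rm F}=\tilde O(\Lambda)$ and no linear term. Up to $X$ rotations, any initial part of a cycle or of the waiting stage is one diagonal unitary, with $\|J\|_{\rm F}=\tilde O(\Lambda)$ and $\|h\|=\tilde O(\Lambda^2)$. Lemma 1 therefore gives, after every Z-step and for good $z$,

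$$\nu_+(\psi^{\rm proc})=\tilde O(R\Lambda),\qquad \|\partial_{z_F}\psi^{\rm proc}\|=\tilde O(R\Lambda^3). \tag{A4}$$

For the second bound, differentiation inserts a bounded multiple of one $\mathsf Z_a$, and Lemma 1(i) applies.

**Step 6 (The clock).** Fix a good $z$. Let $\xi$ be the product state that starts at $|+\cdots+\rangle$, undergoes the same $X$ rotations as the clock, and follows each Z-step with $f=h+J\zeta$ as in Lemma 1(ii). Let $q_t^A$ and $q_t^B$ be $\sqrt{N_0}$ times its single-spin $Z$ expectations during Z-step $t$.

The rotation $e^{-i\pi X/4}$ sends the Bloch components $(Y,Z)$ to $(-Z,Y)$. Hence $q_0=q_1=0$ and

$$q^A_{t+1}=-q^A_{t-1}\cos2f_t+\sqrt{N_0}\,x_t\sin2f_t,\qquad f_t=\rho_A(h_A+\rho_Bq_t^B)/\sqrt{N_0},$$

where $x_t$ is the $X$ component before the step. The same holds with $A$ and $B$ exchanged.

While the $q$'s are $O(g^{\ell+2})$, both $f_t$ and $1-x_t$ are $O(1/g)$. Thus, up to a factor $1+O(1/g)$ in each term,

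$$q^A_{t+1}=gq^B_t-q^A_{t-1}+g^3,\qquad q^B_{t+1}=gq^A_t-q^B_{t-1}+2g^{-2}.$$

By induction, up to such factors and for $t\le\ell+1$,

$$(q_t^A,q_t^B)=\begin{cases}(g^3,\,2g^{-2}),&t=2,\\(g^t,\,g^{t+1}),&t\ge3\text{ odd},\\(g^{t+1},\,g^t),&t\ge4\text{ even}.\end{cases}$$

For $t\ge2$, the accumulated field $\rho_A\sum_{t'\le t}q^A_{t'}$ is therefore $\theta_t(1+O(1/g))$, where

$$\theta_t=\tfrac12g^{t+4}\quad(t\text{ even}),\qquad\theta_t=g^{t+3}\quad(t\text{ odd}).$$

In particular, $\theta_{t+1}\ge2\theta_t$ and $\theta_{t_0}=\frac12R\Lambda^{12}$.

The clock has $\|J\|_{\rm F}\le g$. By Lemma 1, before Z-step $t$ we have $\nu_\xi=O(g^{t-1})$, and so

$$\|(\mathsf Z_A-\rho_Aq_t^A)\psi^{\rm clock}\|=O(g^{t+2}). \tag{A5}$$

The corresponding bound for $B$ is smaller. Comparing $\xi$ with $|+\cdots+\rangle$ also gives, at all times,

$$\nu_+(\psi^{\rm clock})=O(g^{\ell+2}). \tag{A6}$$

For each filter and period, define a centre $c$ and a half-width $\Delta$:

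| Filter and period | $c$ | $\Delta$ |
|---|---|---|
| timed, $t\ge t_0$ | $\theta_t$ | $\theta_t/10$ |
| timed, $t<t_0$ | $0$ | $\theta_{t_0}/10$ |
| static | $0$ | $R\Lambda^{21}$ |

Let $\psi_t(z)$ be the reference state of the clock and processor after Z-step $t$, including the overall phase. For a timed filter, differentiating the clock state in $z_F$ inserts $-i\mathsf Z_A$ at each Z-step in turn. By (A5), each insertion may be replaced by $-i\rho_Aq^A_{t'}$, with total error $O(g^{t+2})$. For a static filter, the same computation bounds the derivative by $O(\theta_\ell)$. Together with (A4), in all three cases and for good $z$,

$$\big\|\partial_{z_F}\big(e^{icz_F}\psi_t(z)\big)\big\|=O(\Delta/g). \tag{A7}$$

**Step 7 (Programming the filters).** We prescribe an output $b_{F,t}$ for each filter. For a logical vertex with angle $\beta$, it is $\beta/\tau$. For the three ports of a register with angle $\beta$, the outputs are $(-\beta,2\beta,\beta)/\sigma$. A mirror has the opposite output to its original.

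The resulting angles on $C_1,\dots,C_4$ are $\beta,\beta,\beta,-3\beta$. These give the same rotation up to sign, because $4\beta\in\pi\mathbb Z$.

We need values $y_j$ such that, for every period $t$,

$$\Big|\sum_{j\in F}y_j\cos(2y_j\Theta)-b_{F,t}\Big|\le1/g\qquad\text{whenever }|\Theta-c|\le\Delta. \tag{A8}$$

Periods that share an interval $[c-\Delta,c+\Delta]$ prescribe the same output. Distinct intervals remain disjoint when their widths are doubled. A sum of rescaled bump functions therefore gives a smooth even function $b(\Theta)$ that equals $b_{F,t}$ on each interval, is supported in $(-W,W)$, and satisfies $|b^{(r)}|\le C_rb_{\max}\Delta_{\min}^{-r}$ for all $r\ge0$. The parameters are as follows, with $D_0=g\lceil W/\Delta_{\min}\rceil$.

| Filter | $b_{\max}$ | $W$ | $D_0$ |
|---|---|---|---|
| timed | $O(R\Lambda^5)$ | $R\Lambda^{12}g^T$ | $O(g^{T+1})$ |
| static | $O(g^2R\Lambda^{13})$ | $3R\Lambda^{21}$ | $O(g)$ |

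On $[-W,W]$, expand $b(\Theta)=\sum_{e\ge0}\hat b_e\cos(2\omega_e\Theta)$, where $\omega_e=(2e+1)\pi/(4W)$. For each $e<D_0$, put $\lfloor|\hat b_e|/\omega_e\rfloor$ vertices of value $\mathrm{sign}(\hat b_e)\,\omega_e$ into $F$.

Integrating by parts $r$ times bounds the omitted tail by $O_r(b_{\max}D_0g^{-r})$. Rounding costs $O(D_0^2/W)$. Taking $r$ to be a large constant proves (A8). Moreover,

$$|F|=O(b_{\max}WD_0),\qquad\max_{j\in F}|y_j|=O(D_0/W),\qquad\|\mathbf y_F\|^2=O(b_{\max}D_0^2/W).$$

Substituting the table gives (A2), together with $|F|\le R^2\Lambda^{35}$ and $|y_j|\le1/R$.

**Step 8 (The filters produce their outputs).** We claim that, in the reference state after Z-step $t$, $|\mathsf X_F-b_{F,t}|\le2/g$ except with small probability.

Fix good values for the other filters. Put $f(z_F)=e^{icz_F}\psi_t(z)$ for $|z_F|\le g^{-2}$. Extend $f$ linearly to zero at $\pm2$, and by zero beyond. By (A7), its Lipschitz constant is $O(\Delta/g)$.

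Let $\kappa(v)\propto(\sin(v/4)/v)^4$ be the Jackson probability density. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. The convolution $\tilde f$ of $f$ with $\Delta\kappa(\Delta\,\cdot)$ is uniformly within $O(1/g)$ of $f$, has norm at most one, and has the form

$$\tilde f(z_F)=\int_{-\Delta}^{\Delta}e^{-i\omega z_F}\,\Upsilon(\omega)\,d\omega,\qquad\|\Upsilon(\omega)\|\le1.$$

Since $z_F$ is good except with small probability, the conditional state of $F$, the clock and the processor is within a small distance of

$$\int_{-\Delta}^{\Delta}e^{-i(c+\omega)\mathsf Z_F}|+\rangle^{\otimes F}\otimes\Upsilon(\omega)\,d\omega.$$

In each integrand, the $X_j$ with $j\in F$ are independent, with means $\cos(2y_j(c+\omega))$. By (A8) and Hoeffding's inequality, the projection of the integral onto $|\mathsf X_F-b_{F,t}|>2/g$ has norm at most

$$2\sqrt2\,\Delta\exp\big(-1/(4g^2\|\mathbf y_F\|^2)\big).$$

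This is small by (A2). Averaging over the other filters proves the claim.

**Step 9 (Comparison with the true circuit).** Given $z$, every reference state is invariant under permutations within each register. For exchangeable variables $v_j$ and coefficients with $\sum c_j=0$,

$$\mathbb E\Big(\sum_jc_jv_j\Big)^2=\|c\|^2\,(\mathbb Ev_1^2-\mathbb Ev_1v_2). \tag{A9}$$

The true and ideal Z-steps differ by the commuting terms $\mathsf Z_F(\mathsf Z_S-\frac12\mathsf Z_a)$. By (A9) with $v_j=Z_j$, each has norm at most $\|\mathbf y_F\|\rho_a$ on the reference state. This is small by (A2).

For the X-step, let $S$ be a register or one of its ports. Then $\mathsf X_S=-2\sum_{j\in S}y_j\Pi_j$, where $\Pi_j=(1-X_j)/2$. Equation (A9) gives $\|\mathsf X_S\psi\|\le2\sigma\nu_+$, with $\nu_+$ taken on the processor or the clock as appropriate. By (A4) and (A6), this is $\tilde O(\Lambda^{-1})$ for the processor and $O(\Lambda^{-1/2})$ for the clock, when $z$ is good. For a logical vertex, $\|\mathsf X_S\|\le2\tau$.

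Write $\mathsf X_F=b_{F,t}+\delta_F$, and let $S(F)$ be the port of a filter that is not a mirror. The terms $b_{F,t}\mathsf X_A$ from timed filters cancel against those from their mirrors. Therefore

$$\mathcal H_X=\text{constant}+\sum_{F\text{ not a mirror}}b_{F,t}\,\mathsf X_{S(F)}+\mathcal E,$$

where $\mathcal E$ is a sum of $O(n)$ monomials of degree one or two in the commuting variables $\delta_F$ and $\mathsf X_S$. By Step 8 and the preceding paragraph, $\mathcal E$ is small except with small probability.

By Step 7, the remaining sum generates the ideal X-step up to a phase, except that logical angles are multiplied by $w_i$. That difference costs $O(n/\Gamma)$.

All these errors were evaluated on reference states, so by unitarity they add over the $2\ell$ steps and the $O(1)$ replacements. Up to a phase, the true final state differs from $\chi(\mathbf u)\otimes\Phi$ by a small amount plus $O(n/\Gamma)$. Here $\Phi$ is the final reference state of the registers and filters, and it does not depend on $\mathbf u$. Choosing $\Gamma$ to be a large multiple of $n/\varepsilon$, and then $g$ as in Step 2, makes the kernel error at most $\varepsilon$.

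**Step 10 (Bandwidth).** The graph has $k\le R^2\Lambda^{36}=\Lambda^{2m+36}$ vertices, and every value satisfies $|y_j|\le1/R$. By the choice of $m$,

$$|y_j|\le\Lambda^{-m}\le k^{-\alpha}.$$

Thus $\mathbf x=k^\alpha\mathbf y$ lies in $[-1,1]^k$. Only its logical coordinates depend on $\mathbf u$, and they do so affinely. All sizes are polynomial in $n/\varepsilon$. The Fourier coefficients and the values $y_j$ are needed only to inverse-polynomial precision, so the construction takes polynomial time. ∎
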